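# A-POSTERIORI-STEERED MULTIGRID ON GEOMETRICALLY GROWING HIERARCHIES IS QUASI-OPTIMAL AMONG ALL DESCENT CYCLES WITH BOUNDED STEP-SIZES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a symmetric diffusion problem and a given hierarchy of nested conforming finite element spaces whose smoothing costs grow geometrically. We construct a parameter-free multigrid solver that smooths on a level only when the error decrease per unit of work exceeds a threshold. It is compared with all schedules of energy-decreasing patch relaxations with bounded step-sizes, including schedules chosen with knowledge of the solution. If every error can be halved by some such schedule with work $W$, then the solver gains each digit with work $O(W)$. For an individual right-hand side, it matches the squared error of any such schedule, up to $\delta$ times the initial squared error, with work $O((W+N)/\delta)$, where $N$ is the cost of one finest-level step. The constants do not depend on the diffusion coefficient, the polynomial degrees, or the number of levels. Examples show that neither fixed cycles nor V-cycles with adaptive numbers of such steps have the latter property. On shape-regular hierarchies with bounded refinement and lowest-order intermediate levels, a patchwise variant competes, up to logarithmic factors, with schedules that pay only for the patches they use. Finally, within a recursively defined class of polynomially accelerated cycles, one explicit cycle minimizes the standard conjugate gradient work bound up to a logarithmic factor.

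**Key words.** multigrid method, a posteriori error estimate, adaptive cycle, instance optimality, local smoothing

**AMS subject classifications.** 65N55, 65N30, 65F10, 65Y20

## 1. Introduction

A multigrid method consists of a hierarchy of spaces, a smoother on each of them, and a cycle, which prescribes when each smoother is applied. Convergence theory usually fixes the cycle and identifies problems for which it works; see Xu [21], the variable V-cycle of Bramble and Pasciak [5], or the $\kappa$-cycles of Avnat and Yavneh [1]. In practice the problem is fixed and the cycle has to be found. This has been approached by integer programming in Thekale et al. [20], by autotuning in Chan et al. [7], and by genetic programming in Parthasarathy, Mitchell, and Köstler [18].

The cycle can also be selected during the computation. Switching rules based on observed convergence go back to Brandt [6], and adaptive local relaxation was developed by Rüde [19]. Our starting point is the solver of Miraçi, Papež, and Vohralík [13]. It performs a line search on each level, so that the error decrease of every smoothing step is known exactly, and it uses this information to choose the number of steps. In the experiments of [13, section 9.2], this choice is typically cheaper than any fixed number of steps. Its effect on the convergence speed is left unanalyzed [13, Remark 7.4].

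We ask whether a posteriori steering can compete with *the best cycle for the problem at hand*. We show that it can, after two main changes to the rule of [13]: the decrease is measured per unit of work, and the solver returns to the coarsest level after each accepted step. Let $u_J$ be the discrete solution, $\|\cdot\|$ the energy norm, and $N$ the cost of one finest-level step. Let $v$ be produced from zero, with work $W$, by any schedule of energy-decreasing relaxations with step-size bound $\Lambda$ (Definition 2.1). After work $t\ge C(\Lambda W+N)$, our iterate $u$ satisfies

$$
\|u_J-u\|^2\le\|u_J-v\|^2+C\,\frac{\Lambda W+N}{t}\,\|u_J\|^2. \tag{1.1}
$$

The constant $C$ depends only on the space dimension and on the geometric growth of the level costs. No regularity, approximation property, or bound on the diffusion contrast is assumed.

There are three further results. First, the least work with which such schedules can halve every error is equivalent to the reliability constant of a cost-weighted a posteriori estimator, and our solver gains each digit with work of this order. Second, on shape-regular hierarchies with bounded refinement and lowest-order intermediate levels, the upper bounds extend, up to logarithms, to competitors that pay for individual patches. Third, a second weighted estimator governs a class of polynomially accelerated cycles, when these are measured by the standard conjugate gradient bound.

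Robust contraction of a-posteriori-steered solvers has been established for local adaptive smoothing in [14] and for locally refined meshes in Innerberger et al. [12]. These results do not compare the work with that of other cycles. Closest to our analysis is the theory of greedy subspace correction of Griebel and Oswald [10, 11]; see also Barron et al. [4] and Nutini et al. [16]. It bounds the error after a given number of greedy steps in terms of decompositions of the solution. From it we borrow the use of $\ell^1$-type norms and the rescaling of the iterate. We add a matching lower bound for all schedules, and we account for the work of *finding* the steps. The latter is essential, since a single exact greedy choice costs as much as a whole V-cycle.

Section 2 gives the setting, and section 3 proves the inequality that motivates the solver of section 4. The main results are stated in section 5. Patchwise steering and polynomial acceleration are treated in sections 6 and 7, and section 8 presents examples. The remaining proofs are collected in section 9, and section 10 concludes.

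## 2. Setting

### 2.1. Model problem and hierarchy

Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz polytope, and let $\boldsymbol{\mathcal K}\in[L^\infty(\Omega)]^{d\times d}$ be symmetric and uniformly positive definite. We write $a(v,v'):=(\boldsymbol{\mathcal K}\nabla v,\nabla v')$ and $\|v\|^2:=a(v,v)$. For nested matching simplicial meshes $\mathcal T_0,\dots,\mathcal T_J$, $J\ge1$, and degrees $1=p_0\le\dots\le p_J=p$, set
$$V_j:=\mathbb P_{p_j}(\mathcal T_j)\cap H^1_0(\Omega).$$
We assume $V_{J-1}\ne V_J$. Given a linear functional $F$ on $V_J$, we seek $u_J\in V_J$ with $a(u_J,v)=F(v)$ for all $v\in V_J$. For an iterate $u$, put
$$E(u):=\|u_J-u\|^2,\qquad E_0:=E(0).$$
A *decrease* always means a decrease of $E$. Nonzero initial guesses are covered by shifting $F$. Arithmetic is exact throughout.

A *patch* $z$ of level $|z|=j\ge1$ is associated with a vertex of $\mathcal T_j$. Its domain $\omega_z$ is the interior of the union of the elements containing that vertex, and $V_z:=V_j\cap H_0^1(\omega_z)$. Level $0$ has a single patch $z_0$, with $\omega_{z_0}:=\Omega$ and $V_{z_0}:=V_0$. We denote by $P_z$ the $a$-orthogonal projection onto $V_z$. Every element lies in at most $d+1$ patches of its level, so

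$$
\Big\|\sum_{|z|=j}v_z\Big\|^2\le(d+1)\sum_{|z|=j}\|v_z\|^2,\qquad v_z\in V_z. \tag{2.1}
$$

Following [13], we associate with $u$ the computable quantities
$$
\rho_z:=P_z(u_J-u),\qquad \eta_z:=\|\rho_z\|,\qquad \rho_j:=\sum_{|z|=j}\rho_z,\qquad \eta_j^2:=\sum_{|z|=j}\eta_z^2 .
$$
Since $a(u_J-u,\rho_j)=\eta_j^2$, line search along $\rho_j$ gives the step-size $\lambda_j:=\eta_j^2/\|\rho_j\|^2$, where $0/0:=0$. By (2.1), the resulting decrease is

$$
g_j:=E(u)-E(u+\lambda_j\rho_j)=\lambda_j\eta_j^2\ge\frac{\eta_j^2}{d+1}. \tag{2.2}
$$

### 2.2. Work and competing schedules

Let $0<w_0\le\dots\le w_J=:N$ be the costs of one step on each level. The cost $w_j$ covers the patch solves, the line search, the residual update on $V_j$, and the transfers between $V_{j-1}$ and $V_j$. Assembly and factorization of the matrices are not counted. We set

$$
\Gamma:=1+\max_{0\le k\le J}\frac{w_0+\dots+w_k}{w_k}. \tag{2.3}
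$$

Geometric growth means that $\Gamma$ is bounded. For uniform refinement with $w_j$ proportional to $2^{dj}$, we have $\Gamma\le3$.

**Definition 2.1** (schedules). *Let $\Lambda\ge1$. A $\Lambda$-step is an update $u\mapsto u'=u+\sum_{z\in Z}v_z$, with any set $Z$ of patches and any $v_z\in V_z$, such that*

$$
\sum_{z\in Z}\|v_z\|^2\le\Lambda\,\big(E(u)-E(u')\big). \tag{2.4}
$$

*Its work is the sum of $w_j$ over the levels represented in $Z$. A $\Lambda$-schedule is a finite sequence of $\Lambda$-steps, and its work is the sum of their works.*

*Remark 2.2* (methods covered). A block Gauss–Seidel sweep over any set of patches, in any order, is a $1$-step. With a relaxation parameter $\omega\in(0,2)$, one can take $\Lambda=\max\{1,\omega/(2-\omega)\}$. A block-Jacobi step $\lambda\rho_j$ with $0<\lambda\le\lambda_j$ has decrease at least $\lambda\eta_j^2$, so one can take $\Lambda=\max\{1,\lambda\}$. Thus V-, W-, F-, and nonrecursive cycles built from these smoothers are schedules. So are the two block-Jacobi solvers of [13, Definitions 4.1 and 7.1], with $\Lambda$ the largest step-size that they use. A schedule may depend on $u_J$ in any way, and it is not charged for being found.

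## 3. Motivation: What a schedule can gain

Define the cost-weighted estimator

$$
\eta_*(u)^2:=\max_{0\le j\le J}\frac{\eta_j(u)^2}{w_j}. \tag{3.1}
$$

It is built from single steps at $u$, but it limits the progress of arbitrarily long schedules. The Cauchy–Schwarz argument below is of a kind familiar from subspace correction theory [21]. For orthogonal projections, (3.3) is essentially the noncommutative union bound of Gao [8].

**Lemma 3.1** (guaranteed bound on the gain of any schedule). *Consider a $\Lambda$-schedule with patch sets $Z_1,\dots,Z_n$, work $W$, total correction $v$, and total decrease $\Delta$. For every $u\in V_J$,*

$$
a(u_J-u,v)^2\le\Lambda\Delta\sum_{k}\sum_{z\in Z_k}\eta_z(u)^2\le\Lambda\Delta\,W\eta_*(u)^2. \tag{3.2}
$$

*This remains true if $v$ and the sum over $k$ are restricted to a subset of the steps. If the schedule starts at $u$, then*

$$
\Delta\le4\Lambda\sum_{k}\sum_{z\in Z_k}\eta_z(u)^2\le4\Lambda W\eta_*(u)^2. \tag{3.3}
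$$

*Proof.* Let $v_{k,z}$ be the local corrections of step $k$. We have $|a(u_J-u,v_{k,z})|\le\eta_z(u)\|v_{k,z}\|$, and (2.4) telescopes to $\sum_{k,z}\|v_{k,z}\|^2\le\Lambda\Delta$. The Cauchy–Schwarz inequality and (3.1) give (3.2). If the schedule starts at $u$, then $\Delta=2a(u_J-u,v)-\|v\|^2\le2a(u_J-u,v)$, which gives (3.3). ∎

A solver should therefore make $\eta_*^2$ of size $E_0/t$ with work $t$. To do so, it must avoid inspecting an expensive level after every cheap step.

## 4. Multilevel solver

We treat the rescaling of the iterate as an additional level $J+1$, with
$$
w_{J+1}:=N,\qquad\rho_{J+1}:=u,\qquad \lambda_{J+1}:=\frac{F(u)-\|u\|^2}{\|u\|^2},\qquad g_{J+1}:=\frac{a(u_J-u,u)^2}{\|u\|^2}.
$$
Again $g_{J+1}$ is the decrease obtained by line search. By (2.3), $w_0+\dots+w_k\le\Gamma w_k$ for all $k\le J+1$.

**Definition 4.1** (phase with threshold $\tau>0$ and top level $\ell$).

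1. *Set $j:=0$.*
2. *Compute $g_j$. If $g_j>\tau w_j$, set $u:=u+\lambda_j\rho_j$ and go to step 1.*
3. *If $j<\ell$, increase $j$ by one and go to step 2. Otherwise, end the phase.*

A pass from level $0$ to the next update, or to the end of the phase, is called an *ascent*. As in the usual correction scheme, each level stores its residual and the correction not yet passed to the next finer level. Corrections are prolongated during an ascent, and the residual is restricted after an update. An ascent that ends on level $k$ thus costs at most $\Gamma w_k$.

**Definition 4.2** (steered solver). *Let $\ell(B)$ denote the largest $j\le J+1$ with $w_j\le B$.*

1. *Set $u:=0$, $B:=w_0$, and $\tau:=\max_{j\le\ell(B)}g_j/w_j$. While $B<N$, do the following:*

   (a) *If $\tau>0$, run a phase with threshold $\tau/2$ and top level $\ell(B)$. As soon as its total decrease exceeds $2\tau B$, interrupt it and restore $u$ to its value before the phase. If the phase ends without interruption, set $\tau:=\tau/2$.*

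   (b) *Set $B:=2B$ and then $\tau:=\max\{\tau,\max_{j\le\ell(B)}g_j/w_j\}$.*

2. *If $\tau=0$, stop. Otherwise, repeatedly set $\tau:=\tau/2$ and run a phase with threshold $\tau$ and top level $J+1$.*

Step 1 only serves to find an initial threshold with work $O(\Gamma N)$. If it ends with $\tau=0$, then $\eta_J=0$ and $u=u_J$.

## 5. Main results

### 5.1. Optimality of the solver

The theorems of this subsection need only the assumptions of section 2. They are proved in section 9. The first concerns a single right-hand side and yields (1.1).

**Theorem 5.1** (comparison with the best schedule in hindsight). *Let $v$ be the result of any $\Lambda$-schedule of work $W$ started at zero, and let $0<\delta\le1$. After work at most*
$$
\frac{\Gamma}{\delta}\,\big(70(d+1)\Lambda W+300N\big),
$$
*the iterates of Definition 4.2 satisfy $E(u)\le E(v)+\delta E_0$.*

When the competitor has to handle all right-hand sides, the dependence on the tolerance becomes logarithmic. Let $W_{\rm opt}(\Lambda)$ be the least $W$ such that, for every $F$, some $\Lambda$-schedule of work at most $W$ halves the error norm. The schedule may depend on $F$. Define also

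$$
\mathcal W:=\sup_{u\ne u_J}\frac{E(u)}{\eta_*(u)^2}. \tag{5.1}
$$

This reliability constant does not depend on $F$. Taking $u_J-u$ orthogonal to $V_{J-1}$ and using (2.2), we obtain

$$
N\le(d+1)\mathcal W. \tag{5.2}
$$

**Theorem 5.2** (optimal work per digit). *There holds*

$$
\frac{3}{16\Lambda}\,\mathcal W\le W_{\rm opt}(\Lambda)\le3(d+1)\mathcal W. \tag{5.3}
$$

*More generally, if every error norm can be reduced by a factor $\alpha<1$ by some $\Lambda$-schedule of work at most $W$, then $\mathcal W\le4\Lambda W/(1-\alpha^2)$. For every $F$ and every integer $k\ge1$, the solver of Definition 4.2 achieves $\|u_J-u\|\le2^{-k}\|u_J\|$ with work at most*

$$
6(d+1)\Gamma(k+5)\,\mathcal W\le32(d+1)\Gamma\Lambda(k+5)\,W_{\rm opt}(\Lambda). \tag{5.4}
$$

In particular, consider a family of problems with bounded $\Gamma$. If some cycles with bounded $\Lambda$ contract uniformly at cost $O(N)$, however they are tuned to each problem, then the steered solver needs work $O(N)$ per digit.

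### 5.2. Additional results

For $v_j\in V_j$, let $|v_j|_j^2$ be the minimum of $\sum_{|z|=j}\|v_z\|^2$ over all decompositions $v_j=\sum_{|z|=j}v_z$ with $v_z\in V_z$. Then $\eta_j(u)$ is the dual norm of $a(u_J-u,\cdot)$ with respect to $|\cdot|_j$. Consequently, $\eta_*$ is dual to the norm on the left-hand side of

$$
\min_{v=\sum_jv_j,\ v_j\in V_j}\ \sum_{j=0}^Jw_j^{1/2}|v_j|_j\le\mathcal W^{1/2}\|v\|\qquad\forall v\in V_J, \tag{5.5}
$$

and $\mathcal W$ is the best constant in (5.5). By (5.3), stability in this weighted sense is necessary and sufficient for efficient schedules to exist. It allows large components on cheap levels, which leads to part (ii) of the next result.

**Corollary 5.3** (linear work). *Let $\mathcal T_0$ be fixed, and let the meshes be shape-regular and quasi-uniform with mesh sizes $h_j\approx2^{-j}$. Let $\Gamma$ be bounded and $w_j\lesssim2^{d(j-J)}N$. Then the solver reduces the error norm by $2^{-k}$ with work $CkN$ in each of the following cases:*

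(i) *$d\le3$. Here $C$ depends on the diffusion contrast, but not on $p$ or $J$.*

(ii) *$\boldsymbol{\mathcal K}$ is a positive constant multiple of the identity on each element of $\mathcal T_0$. Here $C$ depends on $p$, but not on $J$ or on the values of $\boldsymbol{\mathcal K}$.*

Part (ii) needs no quasi-monotonicity of the coefficient. Standard multilevel preconditioners are not uniform in this generality; see Oswald [17].

## 6. Patchwise steering

We now let the competitor pay only for the patches that it uses.

*Assumption 6.1* (hierarchy for patchwise steering). The meshes are shape-regular, each element of $\mathcal T_{j-1}$ contains a bounded number of elements of $\mathcal T_j$, and $p_j=1$ for $j<J$.

In this section and in section 9.3, constants depend only on $d$, $\mathcal T_0$, and the bounds in Assumption 6.1. Set $\bar w_z:=p^{2d}$ if $|z|=J$ and $\bar w_z:=1$ otherwise. Up to a constant, this is the cost of a solve with a factorized patch matrix. Put
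$$\bar N:=\sum_z\bar w_z,\qquad \bar\eta_*^2:=\max_z\eta_z^2/\bar w_z.$$
The *local work* of a schedule is $\bar W:=\sum_k\sum_{z\in Z_k}\bar w_z$, so its intergrid transfers are free. Lemma 3.1 holds with $\bar W$ and $\bar\eta_*$, by the same proof.

The difficulty is that one coarse update changes the residuals on a large number of fine patches. We cannot afford to inspect them all. The change, however, depends on boundedly many parameters, so a bounded number of well-chosen test functions can detect it.

Every patch $z\ne z_0$ is contained in a patch of level $|z|-1$. Indeed, take any vertex of the smallest face of $\mathcal T_{|z|-1}$ that contains the vertex of $z$. Choosing such a parent for each $z$ gives a tree with root $z_0$. We write $y\preceq z$ if $y$ is $z$ or one of its descendants. By Assumption 6.1, there is a constant $M$ such that every patch $z$

- has at most $M$ children,
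- overlaps at most $M$ patches of each level $k\le|z|$, and
- meets the supports of at most $M$ nodal basis functions of each $V_k$ with $k<|z|$.

For $y\neq z_0$, let $\Phi_y$ be an $a$-orthogonal basis of $P_yV_{|y|-1}$, normalized by $\|\varphi\|^2=1/\bar w_y$. It has at most $M$ elements.

**Lemma 6.2** (witnesses). *For every $z\ne z_0$, there is a set $\Psi_z\subset\bigcup_{y\preceq z}\Phi_y$ of at most $M$ functions such that*

$$
\|P_yc\|\le2^M\sqrt{M\bar w_y}\ \max_{\varphi\in\Psi_z}|a(c,\varphi)|\qquad\forall y\preceq z,\ \forall c\in V_{|z|-1}. \tag{6.1}
$$

*A maximum over the empty set is understood as zero.*

*Proof.* Form the matrix with entries $a(\psi,\varphi)$. Its rows are indexed by $\varphi\in\bigcup_{y\preceq z}\Phi_y$, and its columns by the nodal basis functions $\psi$ of $V_{|z|-1}$ that do not vanish on $\omega_z$. Gaussian elimination with complete pivoting selects $n\le M$ pivot rows, which define $\Psi_z$. All multipliers have modulus at most one. By back substitution, every row is therefore a combination of the pivot rows whose coefficients have absolute sum at most $2^n$. It remains to use $\|P_yc\|^2=\bar w_y\sum_{\varphi\in\Phi_y}a(c,\varphi)^2$. ∎

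The set $\Psi_z$ is an approximate barycentric spanner in the sense of Awerbuch and Kleinberg [2]. We put $\Psi_{z_0}:=\emptyset$ and $r(\varphi):=F(\varphi)-a(u,\varphi)$. The following phase combines the witnesses with an active set strategy in the spirit of [19].

**Definition 6.3** (patchwise phase with threshold $\tau>0$).

1. *Declare all patches open.*
2. *While some patch is open, take an open patch $z$ of highest level and test it as follows:*

   (a) *If $\eta_z^2>\tau\bar w_z$, select $y:=z$. Otherwise, if $r(\varphi)^2>\tau$ for a witness $\varphi$ of $z$ or of a child of $z$, select the patch $y$ with $\varphi\in\Phi_y$.*

   (b) *If a patch $y$ was selected, set $u:=u+\rho_y$ and open all patches of level at most $|y|$ that overlap $\omega_y$. Otherwise, close $z$.*

3. *If $g_{J+1}>\tau\bar N$, set $u:=u+\lambda_{J+1}u$ and go to step 1. Otherwise, end the phase.*

The *patchwise solver* is Definition 4.2 with this phase and with $\bar N$ in place of $N$. It starts from $B:=1$ and $\tau:=\bar\eta_*(0)^2$, and its step 1(b) only doubles $B$.

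**Theorem 6.4** (comparison with local schedules). *Let Assumption 6.1 hold and put $L:=J+\log_2\bar N$.*

(i) *Let $v$ be the result of a $\Lambda$-schedule of local work $\bar W$ started at zero, and let $0<\delta\le1$. The patchwise solver achieves $E(u)\le E(v)+\delta E_0$ within $CL^4(\Lambda\bar W+\bar N)/\delta$ operations.*

(ii) *Suppose that every error norm can be halved by some $\Lambda$-schedule of local work at most $\bar W$. Then, for every integer $k\ge1$, the solver achieves $\|u_J-u\|\le2^{-k}\|u_J\|$ within $CkL^4(\Lambda\bar W+\bar N)$ operations.*

*These counts include the construction of the witnesses and all residual evaluations. The constant $C$ does not depend on $\boldsymbol{\mathcal K}$, $p$, or $J$.*

## 7. Polynomial acceleration

Chebyshev acceleration of unbounded degree is not covered by a fixed $\Lambda$. We treat it separately, in the levelwise work model. Let
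$$T_0:=P_{z_0},\qquad T_j:=\frac1{d+1}\sum_{|z|=j}P_z\quad(j\ge1).$$

**Definition 7.1** (accelerated cycles). *Each $T_j$ is an accelerated cycle of work $w_j$. If $S$ and $S'$ are accelerated cycles of work $W$ and $W'$, then so are*

(a) *any convex combination of $S$ and $S'$, with work $W+W'$;*

(b) *$I-(I-S)(I-S')(I-S)$, with work $2W+W'$;*

(c) *$q(S)$, with work $mW$, for any polynomial $q$ of degree at most $m$ with $q(0)=0$ and $q([0,1])\subset[0,1]$.*

These operators are $a$-self-adjoint with spectrum in $[0,1]$, and each represents a preconditioned system. For $S$ of work $W$, the standard bound on the work per digit of the conjugate gradient method is proportional to
$$\operatorname{cost}(S):=W\,\lambda_{\min}(S)^{-1/2}.$$

We single out one cycle. Put $\sigma:=1/(J+1)$ and define polynomials $q_m$ of degree at most $m$ by

$$
q_m(\sin^2\theta):=(1-\sigma)\sin^2(m\theta)+\sigma\Big(1-\frac{\sin^2((m+1)\theta)}{(m+1)^2\sin^2\theta}\Big). \tag{7.1}
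$$

They are admissible in (c). Let $n_j$ be the largest power of two not exceeding $N/w_j$, let $m_j:=n_{j-1}/n_j$, and set

$$
S_0:=T_0,\qquad S_j:=I-(I-T_j)\big(I-q_{m_j}(S_{j-1})\big)(I-T_j). \tag{7.2}
$$

This is an algebraic multilevel iteration in the sense of Axelsson and Vassilevski [3]; see also [15]. It uses no spectral information, and its analysis uses no two-grid estimate.

**Theorem 7.2** (a nearly optimal accelerated cycle). *Let*
$$\mathcal A:=\sup_{u\ne u_J}\frac{\|u_J-u\|}{\max_{0\le j\le J}\eta_j(u)/w_j}.$$
*Every accelerated cycle $S$ satisfies $\operatorname{cost}(S)\ge\mathcal A$. With an absolute constant $C$,*
$$
\operatorname{cost}(S_J)\le C\sqrt{d+1}\,\Gamma J^{3/2}\mathcal A .
$$

Since $w_j\le N$, we have $\mathcal A\le(N\mathcal W)^{1/2}$. Acceleration thus pays when $\mathcal W$ is much larger than $N$, whereas steering avoids the factor $J^{3/2}$.

## 8. Examples

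We now show that simpler strategies cannot replace steering. Call a schedule *V-shaped* if each step acts on one level and the schedule is a concatenation of sweeps of the following kind: the levels are first nonincreasing and then nondecreasing, and level $J$ occurs. The numbers of smoothing steps are arbitrary, so this includes the adaptive solver of [13, Definition 7.1].

**Proposition 8.1** (separation). *Consider uniform refinement with $p=1$ and $w_j=2^{dj}$. There are constants $c,C>0$ such that the following holds for every $J$.*

(i) *For $d=1$, there are $J$ problems on one hierarchy on each of which the steered solver halves the error norm with work $CN$. If the same numbers of $\Lambda$-steps per level suffice to halve it on all these problems, their work is at least $JN/(32\Lambda)$.*

(ii) *For $d=1$, there is a problem on which the patchwise solver halves the error norm in $CJ^4N$ operations, while every $\Lambda$-schedule needs levelwise work at least $N^2/(24\Lambda)$.*

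(iii) *For $d=3$, there is a problem on which the steered solver halves the error norm with work $CN$, while every V-shaped $\Lambda$-schedule needs work at least $cN^{13/12}/\Lambda$.*

*Proof.* For (i) and (ii), let $\Omega=(0,1)$ and $h_j=2^{-j-1}$. Fix $1\le\ell\le J$ and $\chi\ge1$. Let $\boldsymbol{\mathcal K}=1$ on the second and fourth elements of $\mathcal T_\ell$, and $\boldsymbol{\mathcal K}=\chi$ elsewhere. Choose $F$ so that the flux $\boldsymbol{\mathcal K}u_J'$ equals $1,-1,-1,1$ on the first four elements and vanishes on the others. This defines $u_J\in V_\ell$, supported in $[0,4h_\ell]$, with $E_0\ge2h_\ell$.

The flux has mean zero on every element of $\mathcal T_{\ell-1}$, so $\eta_j(0)=0$ for $j<\ell$. It has at most three jumps, of sizes $2,2,1$, each adjacent to an element with $\boldsymbol{\mathcal K}=\chi$. Hence $\eta_j(0)^2\le9h_j/\chi$ for $j\ge\ell$. If a schedule with $\nu_j$ steps involving level $j$ halves the error norm, (3.3) gives

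$$
\sum_{j\ge\ell}\nu_j2^{\ell-j}\ge\frac{\chi}{24\Lambda}. \tag{8.1}
$$

On the other hand, $u_J$ lies in the span of three hat functions $\psi_1,\psi_2,\psi_3$ of level $\ell$. Every $e=\sum_ie_i\psi_i$ satisfies $\sum_i\|e_i\psi_i\|^2\le C\chi\|e\|^2$. For such an error, the best of the three patch solves therefore multiplies $E$ by at most $1-c/\chi$, and the error stays in the span. Thus $O(\chi)$ patch solves produce $v$ with $E(v)\le E_0/16$. We apply Theorems 5.1 and 6.4 to this schedule with $\delta=3/16$.

For (ii), take $\ell=J$ and $\chi=N$. For (i), take $\chi=2^{J-\ell}$ for $\ell=1,\dots,J$, so that the above schedule has work $O(N)$. Multiplying (8.1) by $2^\ell$ and summing over $\ell$ gives $\frac43\sum_j\nu_j2^j\ge JN/(24\Lambda)$, as claimed.

For (iii), we use a cross-point configuration, as in [17]. Fix a mesh $\mathcal T_0$ with an element $K_0$ whose closure meets $\partial\Omega$ only at a vertex $\mathbf a$. Let $\boldsymbol{\mathcal K}=I$ on $K_0$ and $\boldsymbol{\mathcal K}=4^{-J}I$ elsewhere, and let $F(v)=\int_{K_0}v$. The upper bound is Corollary 5.3(ii). For the lower bound, we claim that

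$$
E_0\ge c\,2^J,\qquad |F(v)|\le C2^{\ell/2}\|v\|\quad\forall v\in V_\ell,\qquad \eta_j(0)^2\le C4^{-j}\quad(j\ge1). \tag{8.2}
$$

For the first bound, let $v$ be the sum of the level-$J$ hat functions of all vertices in $\overline{K_0}\setminus\{\mathbf a\}$. Then $F(v)\ge c$ and $\|v\|^2\le C2^{-J}$, and $E_0\ge F(v)^2/\|v\|^2$. For the second, let $\bar v$ be the mean of $v$ on $K_0$. Since $v(\mathbf a)=0$, the inverse and Sobolev–Poincaré inequalities give
$$|\bar v|\le\|v-\bar v\|_{L^\infty(K_0)}\le C2^{\ell/2}\|v-\bar v\|_{L^6(K_0)}\le C2^{\ell/2}\|v\|.$$
For the third, only $O(8^j)$ hat functions $\psi$ contribute, each with $F(\psi)\le C8^{-j}$ and $\|\psi\|^2\ge c2^{-j}$.

Let a V-shaped schedule of work $W$ and total correction $v$ halve the error norm, so that $F(v)=a(u_J,v)\ge E_0/2$. It has at most $W/N$ sweeps. Within a sweep, the steps on levels at most $\ell$ are consecutive. Their sum lies in $V_\ell$ and has norm at most $2E_0^{1/2}$, because $E$ never increases. Applying (3.2) at $u=0$ to the remaining steps and using (8.2), we obtain
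$$
c\,2^{J/2}\le\frac WN\,2^{\ell/2}+\big(\Lambda W32^{-\ell}\big)^{1/2}.
$$
With $\ell=\lfloor J/2\rfloor$, either $W\ge cN^{13/12}$ or $\Lambda W\ge cN^{7/6}$. ∎

## 9. Proofs of the main results

### 9.1. Properties of the phases

Let $(u^0,\tau_0)$ be the state after step 1 of Definition 4.2. Put $\tau_m:=2^{-m}\tau_0$, and let $u^m$ be the iterate after the $m$th phase of step 2. For both solvers we verify the following properties, with suitable constants $\kappa$ and $G$.

**(P1)** $\tau_0\le2E_0/N$ and $E(u^0)\le E_0$, and $E$ does not increase during step 2.

**(P2)** $\eta_*(u^m)^2\le\kappa\tau_m$ and $g_{J+1}(u^m)\le\tau_mN$ for all $m\ge0$.

**(P3)** The work of phase $m$, up to and including any given update or up to its end, is at most $G(N+D/\tau_m)$. Here $D$ is the decrease due to the earlier updates of this phase.

**Lemma 9.1** (levelwise phases). *The solver of Definition 4.2 satisfies* (P1)–(P3) *with $\kappa=d+1$ and $G=\Gamma$. Its step 1 takes work at most $18\Gamma N$.*

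*Proof.* Consider a phase with threshold $\tau$ and top level $\ell$. An ascent that ends with an update on level $k$ costs at most $\Gamma w_k<\Gamma g_k/\tau$. The work up to the end of any ascent is thus at most

$$
\Gamma(w_\ell+D/\tau), \tag{9.1}
$$

where $D$ is the decrease before that ascent. This proves termination and (P3). The last ascent verifies $g_j\le\tau w_j$ for all $j\le\ell$ at one and the same iterate. With (2.2), this gives (P2) for $m\ge1$.

In step 1, we claim that whenever the loop condition is checked,
$$
g_j\le\tau w_j\quad\text{for all }j\le\ell(B),\qquad\tau\le2E_0/B .
$$
This holds initially, since $g_j\le E_0$. Substep (a) preserves the first property. It also yields $\tau\le E_0/B$, since either $\tau=0$, or $\tau$ was halved, or a decrease larger than $2\tau B$ was observed. The levels added in (b) have $w_j>B$ for the old value of $B$, and hence $g_j/w_j\le E_0/B$. The claim follows. On exit $B\ge N$, which gives (P1) and (P2) for $m=0$.

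By (9.1), the phase in (a) costs at most $5\Gamma B$. Saving and restoring the levels involved costs at most $\Gamma B$, and (b) costs at most $2\Gamma B$. The values $B<N$ sum to less than $2N$. The initial restriction of $F$ and the first ascent add at most $2\Gamma N$. ∎

### 9.2. Proofs of Theorems 5.1 and 5.2

The next lemma uses only (P1)–(P3), (3.2), and (5.1). It therefore also holds for the barred quantities of section 6.

**Lemma 9.2** (work of step 2). *Assume* (P1)–(P3). *With $v$, $W$, and $\delta$ as in Theorem 5.1, step 2 achieves $E(u)\le E(v)+\delta E_0$ with work at most*

$$
70G(\kappa\Lambda W+4N)/\delta. \tag{9.2}
$$

*It achieves $E(u)\le4^{-k}E_0$ with work at most*

$$
G\big(8\kappa\mathcal W+2k(N+2\kappa\mathcal W)\big). \tag{9.3}
$$

*Proof.* We may assume $\tau_0>0$, since otherwise $u^0=u_J$. Put
$$A:=(\kappa\Lambda W)^{1/2}+2N^{1/2},\qquad x_m:=(E_0/\tau_m)^{1/2}.$$
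With $e:=u_J-u^m$, we split
$$
E(u^m)=a(e,u_J-v)+a(e,v)-a(e,u^m).
$$
The first term is at most $\frac12(E(u^m)+E(v))$. By (3.2) with $\Delta\le E_0$ and by (P2), the second is at most $(\kappa\Lambda W\tau_mE_0)^{1/2}$. Since $\|u^m\|\le2E_0^{1/2}$, (P2) bounds the modulus of the third by $2(N\tau_mE_0)^{1/2}$. Hence

$$
E(u^m)-E(v)\le2AE_0/x_m=2A\tau_mx_m. \tag{9.4}
$$

Suppose that $u^m$ does not meet the target. Then $x_m<2A/\delta$ by (9.4). We count the work of phase $m+1$ up to the update that meets the target, or up to its end if there is none. The earlier updates leave $E$ above $E(v)$, so (9.4) gives $D/\tau_{m+1}\le4Ax_m$. Moreover, $N\le2x_m^2$ by (P1) and $N\le A^2/4$, so $N\le Ax_m$. By (P3), this work is at most $5GAx_m$. As $x_{m+1}=\sqrt2\,x_m$, the total is at most
$$
\frac{10GA^2}{(1-2^{-1/2})\,\delta}\le\frac{35GA^2}{\delta},
$$
which implies (9.2).

For (9.3), we use $E(u^m)\le\min\{E_0,\kappa\mathcal W\tau_m\}$. If $\kappa\mathcal W\tau_m>E_0$, then phase $m+1$ costs at most $4GE_0/\tau_m$ by (P1) and (P3). These costs sum to at most $8G\kappa\mathcal W$. There are at most $2k$ indices $m$ with $4^{-k}E_0<\kappa\mathcal W\tau_m\le E_0$, and for each of them phase $m+1$ costs at most $G(N+2\kappa\mathcal W)$. For all later indices, $u^m$ meets the target. ∎

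*Proof of Theorem 5.1.* Add the work $18\Gamma N$ of step 1 to (9.2). ∎

*Proof of Theorem 5.2.* If a schedule of work at most $W$ started at $u$ reduces the error norm by the factor $\alpha$, then (3.3) gives $(1-\alpha^2)E(u)\le4\Lambda W\eta_*(u)^2$. Taking the supremum over $u$ gives the bound on $\mathcal W$. The case $\alpha=1/2$ is the lower bound in (5.3).

For the upper bound, repeatedly add $\rho_j/(d+1)$, where $j$ attains the maximum in (3.1). By Remark 2.2 this is a $1$-step, and it multiplies $E$ by at most $\exp(-w_j/((d+1)\mathcal W))$. The error norm is thus halved with work at most $(d+1)\mathcal W\ln4+N$. By (5.2), this is at most $3(d+1)\mathcal W$.

Finally, by (9.3), Lemma 9.1, and (5.2), the work of the solver is at most $(26+6k)(d+1)\Gamma\mathcal W$. This gives (5.4). ∎

### 9.3. Proof of Theorem 6.4

**Lemma 9.3** (the witnesses control all patches). *Put $C_M:=2^{M+1}\sqrt M$. Whenever a patch $z$ is closed in Definition 6.3,*
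$$
\eta_y\le\big(1+C_M(J-|z|)\big)(\tau\bar w_y)^{1/2}\qquad\forall y\preceq z .
$$

*Proof.* We use downward induction on $|z|$. For $y=z$, the bound has just been tested. Otherwise, $y\preceq z'$ for a child $z'$ of $z$. This child is closed, because $z$ has the highest level among the open patches. Let $u'$ be the iterate at the last closing of $z'$.

Since that moment, there has been no rescaling and no update on a patch of level at least $|z'|$ that overlaps $\omega_{z'}$, as either would have reopened $z'$. Thus $u-u'$ coincides on $\omega_{z'}$ with some $c\in V_{|z'|-1}$. Every $\varphi\in\Psi_{z'}$ passed the test both at $u'$ and at $u$, so $|a(c,\varphi)|\le2\tau^{1/2}$. By (6.1),
$$
\eta_y(u)\le\eta_y(u')+\|P_yc\|\le\eta_y(u')+C_M(\tau\bar w_y)^{1/2}.
$$
The induction hypothesis for $z'$ concludes the proof. ∎

**Lemma 9.4** (cost of the local operations). *After a setup of $O(J\bar N)$ operations, testing or updating a patch $z$ takes $O(J\bar w_z)$ operations. Steps 1 and 3 of Definition 6.3 take $O(J\bar N)$ operations.*

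*Proof.* We store $u=\sum_ju_{(j)}$ with $u_{(j)}\in V_j$, that is, in the generating system of Griebel [9]. Call $\varphi$ a test function of level $j$ if it is a nodal basis function of $V_j$ or belongs to some $\Phi_y$ with $|y|=j$.

For each such $\varphi$ and each $k<j$, we tabulate the at most $M$ nonzero numbers $a(\psi,\varphi)$, where $\psi$ is a nodal basis function of $V_k$. The sets $\Phi_y$ and the entries with $k=j-1$ cost $O(\bar w_y)$ per patch. Each further level follows by restriction, at cost $O(1)$ per test function. The elimination in Lemma 6.2 is linear in the size of the subtree, and each patch belongs to at most $J+1$ subtrees. The setup thus costs $O(J\bar N)$.

For each test function $\varphi$ of level $j$, we maintain
$$b(\varphi):=F(\varphi)-\sum_{k\ge j}a(u_{(k)},\varphi).$$
Then $r(\varphi)=b(\varphi)-\sum_{k<j}a(u_{(k)},\varphi)$ is obtained from the table in $O(J)$ operations. A test of $z$ needs $O(1+\dim V_z)$ such values and one patch solve.

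An update on $z$ changes $b(\varphi)$ only for test functions of level at most $|z|$ that do not vanish on $\omega_z$. On level $|z|$, the change is a local matrix-vector product of cost $O(\bar w_z)$. On each coarser level there are $O(1)$ such functions, and the table gives each change at cost $O(1+\dim V_z)$. The open patches are kept in one list per level.

Finally, step 3 needs $F(u)$ and $r(u)=\sum_jr(u_{(j)})$. A rescaling multiplies all $u_{(j)}$ and all $b(\varphi)-F(\varphi)$ by the same number. ∎

*Proof of Theorem 6.4.* Every update on a patch $y$ has decrease $\eta_y^2>\tau\bar w_y$. For a patch selected through a witness $\varphi$, this follows from $r(\varphi)^2\le\eta_y^2/\bar w_y$. Every rescaling has decrease larger than $\tau\bar N$.

We charge a test that leads to an update to that update. This is affordable, since $y\preceq z$ implies $\bar w_z\le\bar w_y$. We charge a test that closes a patch to the event that opened it. An update on $y$ opens at most $M(J+1)$ patches, each of weight at most $\bar w_y$. By Lemma 9.4, it is charged $O(J^2\bar w_y)$ in total. The beginning of the phase and each rescaling are charged $O(J\bar N)$. Hence the phase terminates and satisfies (P3) with $G=CJ^2$.

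Every update opens the root, so the root is last closed at the final iterate of the phase. Lemma 9.3 and step 3 then give (P2) with $\kappa=(1+C_MJ)^2$.

In step 1 of the solver, the bounds $\bar\eta_*^2\le\kappa\tau$, $g_{J+1}\le\tau\bar N$, and $\tau\le2E_0/B$ hold initially. They are preserved exactly as in Lemma 9.1. There are $\lceil\log_2\bar N\rceil$ rounds, each of cost $O(J^2\bar N)$.

Part (i) now follows from (9.2). For (ii), (3.3) gives $\sup E/\bar\eta_*^2\le16\Lambda\bar W/3$, and we apply (9.3). ∎

### 9.4. Proof of Corollary 5.3

By Theorem 5.2, it suffices to verify (5.5) with $CN$ in place of $\mathcal W$.

In case (i), [13, Lemma 10.5] provides a decomposition with $\sum_j|v_j|_j^2\le C\|v\|^2$, where $C$ depends only on $d$, the mesh parameters, and the diffusion contrast. The Cauchy–Schwarz inequality and $\sum_jw_j\le\Gamma N$ conclude.

In case (ii), we use the hierarchical splitting of Yserentant [22]. Let $I_j$ be piecewise affine nodal interpolation on $\mathcal T_j$. Set
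$$v_0:=I_0v,\qquad v_j:=(I_j-I_{j-1})v\quad(0<j<J),\qquad v_J:=v-I_{J-1}v.$$
An edge of $K\in\mathcal T_j$ consists of $O(2^{J-j})$ edges of elements $K'\in\mathcal T_J$ with $K'\subset K$. Along each of them, the squared increment of $v$ is at most $Ch_J^{2-d}\|\nabla v\|_{L^2(K')}^2$. Therefore
$$
\|\nabla I_jv\|_{L^2(K)}^2\le Ch_j^{d-2}\,2^{J-j}h_J^{2-d}\,\|\nabla v\|_{L^2(K)}^2\le C2^{(d-1)(J-j)}\|\nabla v\|_{L^2(K)}^2 .
$$
As $\boldsymbol{\mathcal K}$ is constant on $K$, we get $\|v_j\|^2\le C2^{(d-1)(J-j)}\|v\|^2$.

For $j\ge1$, the function $v_j$ vanishes at the vertices of each $K\in\mathcal T_{j-1}$. Its nodal values in $\overline K$ are hence bounded by $Ch_j^{1-d/2}\|\nabla v_j\|_{L^2(K)}$. Assign each Lagrange basis function to one patch containing its support, and estimate the resulting local functions on each $K$ separately. This gives $|v_j|_j\le C\|v_j\|$, with $C$ independent of $\boldsymbol{\mathcal K}$. Thus
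$$
\sum_jw_j^{1/2}|v_j|_j\le CN^{1/2}\sum_j2^{-(J-j)/2}\|v\|\le CN^{1/2}\|v\|.\qquad∎
$$

### 9.5. Proof of Theorem 7.2

For $\tilde S:=I-(I-S)(I-S')(I-S)$ and any $e\in V_J$, we have

$$
a(\tilde Se,e)=a\big((2S-S^2)e,e\big)+\|S'^{1/2}(I-S)e\|^2. \tag{9.5}
$$

*Lower bound.* Fix $e=u_J-u$ and put $\zeta:=\max_j\eta_j/w_j$. We show by induction that $\|S^{1/2}e\|\le W\zeta$ for every accelerated cycle $S$ of work $W$. This holds for $T_j$, and it is preserved by (a). For (b), put $s:=\|S^{1/2}e\|$ and $s':=\|S'^{1/2}e\|$. Then (9.5) is at most $2s^2+(s+s')^2\le(2s+s')^2$. For (c), Markov's inequality gives $q(x)\le m^2x$ on $[0,1]$. Hence $\lambda_{\min}(S)^{1/2}\|e\|\le W\zeta$ for all $e$, which is the claim.

*Upper bound.* We first show that

$$
\frac1{q_m(x)}\le\frac1{(1-\sigma)m^2x}+\frac2\sigma,\qquad0<x\le1. \tag{9.6}
$$

Write $x=\sin^2\theta$ with $0<\theta\le\pi/2$. If $m\theta\le\pi/2$, use the first term of (7.1), the bound $\sin^{-2}(m\theta)\le1+(m\theta)^{-2}$, and $\sigma\le1/2$. Otherwise $m\ge2$ and $(m+1)\sin\theta\ge m\sin(\pi/(2m))\ge\sqrt2$, so the second term of (7.1) is at least $\sigma/2$.

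If $S$ is positive definite on a subspace and vanishes on its orthogonal complement, put $[y]_S:=a(S^{-1}y,y)^{1/2}$ for $y$ in that subspace. This is the least constant such that $a(e,y)\le[y]_S\|S^{1/2}e\|$ for all $e$. The notation applies to $T_j$ and $S_j$ on $V_j$, and to $Q_j:=q_{m_j}(S_{j-1})$ on $V_{j-1}$.

Let $v\in V_J$. By the duality used for (5.5), there is a decomposition $v=\sum_jv_j$ with $\sum_jw_j|v_j|_j\le\mathcal A\|v\|$. We have $\|v_j\|\le[v_j]_{T_j}\le\sqrt{d+1}\,|v_j|_j$. Put $y_j:=v_0+\dots+v_j$ and $y_{-1}:=0$. For $j\ge1$,
$$
a(e,y_j)=a((I-T_j)e,y_{j-1})+a(T_je,y_{j-1})+a(e,v_j).
$$
By (9.5), $a(S_je,e)\ge\|T_j^{1/2}e\|^2+\|Q_j^{1/2}(I-T_j)e\|^2$. The Cauchy–Schwarz inequality and (9.6) therefore give
$$
\begin{aligned}
[y_j]_{S_j}^2&\le[y_{j-1}]_{Q_j}^2+\big(\|y_{j-1}\|+[v_j]_{T_j}\big)^2\\
&\le\frac{[y_{j-1}]_{S_{j-1}}^2}{(1-\sigma)m_j^2}+(2J+4)\|y_{j-1}\|^2+2[v_j]_{T_j}^2 .
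\end{aligned}
$$
We divide by $n_j^2$ and iterate, using $m_jn_j=n_{j-1}$, $n_J=1$, $1/n_j\le2w_j/N$, and $(1-\sigma)^{-J}\le3$. This yields

$$
[v]_{S_J}^2\le\frac{12}{N^2}\sum_{j=0}^Jw_j^2\Big((2J+4)\|y_{j-1}\|^2+2[v_j]_{T_j}^2\Big). \tag{9.7}
$$

As in (5.2), we have $N\le\sqrt{d+1}\,\mathcal A$. Since $y_{j-1}=v-\sum_{k\ge j}v_k$, it follows that
$$
\sum_jw_j\|y_{j-1}\|\le\Gamma N\|v\|+\Gamma\sum_kw_k\|v_k\|\le2\sqrt{d+1}\,\Gamma\mathcal A\|v\|.
$$
Inserting this into (9.7) gives $\lambda_{\min}(S_J)^{-1/2}\le C\sqrt{(d+1)J}\,\Gamma\mathcal A/N$. The work of $S_J$ is at most $2\sum_jn_jw_j\le2(J+1)N$, which concludes the proof. ∎

## 10. Conclusions and future work

On a given hierarchy with geometrically growing costs, the exact error decreases provided by line search suffice to select a multigrid cycle. The resulting solver needs, per digit, at most a constant times the least work with which descent schedules of bounded step-size can halve every error. It also competes on each individual right-hand side, up to the additive tolerance in (1.1). Under Assumption 6.1, a bounded number of witnesses per patch extends these bounds to local relaxation, with a logarithmic overhead.

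The results concern sequential work in exact arithmetic. The constants have not been optimized, and we report no numerical experiments. Neither comparison class captures Krylov methods that exploit eigenvalue clusters, or methods that change the coarse spaces. It remains open whether steering can remove the factor $J^{3/2}$ in Theorem 7.2, and how far the factor $L^4$ in Theorem 6.4 can be reduced.

## References

[1] O. Avnat and I. Yavneh, *On the recursive structure of multigrid cycles*, SIAM J. Sci. Comput., 45 (2023), pp. S103–S126.

[2] B. Awerbuch and R. Kleinberg, *Online linear optimization and adaptive routing*, J. Comput. System Sci., 74 (2008), pp. 97–114.

[3] O. Axelsson and P. S. Vassilevski, *Algebraic multilevel preconditioning methods.* I, Numer. Math., 56 (1989), pp. 157–177.

[4] A. R. Barron, A. Cohen, W. Dahmen, and R. A. DeVore, *Approximation and learning by greedy algorithms*, Ann. Statist., 36 (2008), pp. 64–94.

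[5] J. H. Bramble and J. E. Pasciak, *New convergence estimates for multigrid algorithms*, Math. Comp., 49 (1987), pp. 311–329.

[6] A. Brandt, *Multi-level adaptive solutions to boundary-value problems*, Math. Comp., 31 (1977), pp. 333–390.

[7] C. Chan, J. Ansel, Y. L. Wong, S. Amarasinghe, and A. Edelman, *Autotuning multigrid with PetaBricks*, in Proceedings of SC '09, 2009.

[8] J. Gao, *Quantum union bounds for sequential projective measurements*, Phys. Rev. A, 92 (2015), 052331.

[9] M. Griebel, *Multilevel algorithms considered as iterative methods on semidefinite systems*, SIAM J. Sci. Comput., 15 (1994), pp. 547–565.

[10] M. Griebel and P. Oswald, *Greedy and randomized versions of the multiplicative Schwarz method*, Linear Algebra Appl., 437 (2012), pp. 1596–1610.

[11] M. Griebel and P. Oswald, *Schwarz iterative methods: Infinite space splittings*, Constr. Approx., 44 (2016), pp. 121–139.

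[12] M. Innerberger, A. Miraçi, D. Praetorius, and J. Streitberger, *hp-robust multigrid solver on locally refined meshes for FEM discretizations of symmetric elliptic PDEs*, ESAIM Math. Model. Numer. Anal., 58 (2024), pp. 247–272.

[13] A. Miraçi, J. Papež, and M. Vohralík, *A-posteriori-steered p-robust multigrid with optimal step-sizes and adaptive number of smoothing steps*, SIAM J. Sci. Comput., 43 (2021), pp. S117–S145.

[14] A. Miraçi, J. Papež, and M. Vohralík, *Contractive local adaptive smoothing based on Dörfler's marking in a-posteriori-steered p-robust multigrid solvers*, Comput. Methods Appl. Math., 21 (2021), pp. 445–468.

[15] Y. Notay and P. S. Vassilevski, *Recursive Krylov-based multigrid cycles*, Numer. Linear Algebra Appl., 15 (2008), pp. 473–487.

[16] J. Nutini, M. Schmidt, I. H. Laradji, M. Friedlander, and H. Koepke, *Coordinate descent converges faster with the Gauss–Southwell rule than random selection*, in Proceedings of ICML, 2015; arXiv:1506.00552.

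[17] P. Oswald, *On the robustness of the BPX-preconditioner with respect to jumps in the coefficients*, Math. Comp., 68 (1999), pp. 633–650.

[18] D. Parthasarathy, W. B. Mitchell, and H. Köstler, *Evolving algebraic multigrid methods using grammar-guided genetic programming*, preprint, arXiv:2412.05852, 2024.

[19] U. Rüde, *Fully adaptive multigrid methods*, SIAM J. Numer. Anal., 30 (1993), pp. 230–248.

[20] A. Thekale, T. Gradl, K. Klamroth, and U. Rüde, *Optimizing the number of multigrid cycles in the full multigrid algorithm*, Numer. Linear Algebra Appl., 17 (2010), pp. 199–210.

[21] J. Xu, *Iterative methods by space decomposition and subspace correction*, SIAM Rev., 34 (1992), pp. 581–613.

[22] H. Yserentant, *On the multi-level splitting of finite element spaces*, Numer. Math., 49 (1986), pp. 379–412.
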